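\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{assume}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\cO}{\mathcal{O}}

\title{Inertial Parameter Estimation of Asymmetric Quadrotors Below the Sensor Noise Floor:\\ Achievable Rates and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this letter, we ask how accurately a quadrotor can learn its ten inertial parameters in one flight when every sensor has an adversarial error, bounded by $\delta$, that never decays. We assume an undisturbed rigid-body model, exactly known inputs, distinct principal moments, a known compact parameter set, sufficient control authority, and $\delta$ below a fixed threshold. We construct a controller that stays arbitrarily close to hover, apart from its heading, and an estimator under which nine parameters converge exactly. The error at large time $t$ is $O(e^{-ct})$ for the planar center of mass (CoM) offset and the traceless part of the inverse inertia, $O(\delta/t^3)$ for the trace of the inverse inertia, and $O(\delta/t^2)$ for the mass. It is $O(\delta)$ for the offset along the thrust axis. We prove that no strategy with bounded inputs and angular velocity improves the last three orders. For a known horizon, and flights that may leave the neighborhood of hover, we place the best exponent between $\lambda/28$ and $\lambda/7$ in the limit of small noise, where $\lambda$ is the growth rate of the intermediate-axis instability at the largest permitted spin.
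\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{Q}{uadrotors} that carry payloads rarely know their mass, center of mass (CoM), or inertia before takeoff. Concurrent learning~\cite{chowdhary,parikh} estimates such parameters from stored data. Thapa and Bai~\cite{thapa} use it to obtain exponential convergence of the mass, the planar CoM offset, and a diagonal inertia under finite excitation. Their analysis takes the measurements to be exact. If the sensors err by $\delta$, data from a fixed time interval leave a parameter error of order $\delta$. We ask whether a longer flight can remove this floor, and whether exponential convergence survives. The errors may include biases and may depend on the motion, so averaging does not remove them.

Filters and informative trajectories for multirotor identification are developed in~\cite{wuest,bahnemann}. For torque-free spacecraft, Kobayashi and Putkaradze~\cite{kobayashi} find that inertia estimation is better conditioned near the intermediate axis than near the stable axes. Worst-case identification of stable linear systems has a floor of the order of the noise bound~\cite{tse}. Set-membership estimators~\cite{milanese} converge at polynomial rates when the disturbances are random and approach their known bound~\cite{li,musavi}. Closest to our results are studies of uncontrolled chaotic systems. Hung~\cite{hung} relates estimation accuracy to shadowing. Horbelt and Timmer~\cite{horbelt} find exponential and power laws under random observation noise, numerically and in special cases analytically. We know of no earlier proof of exact convergence of the inertial parameters of a quadrotor under persistent adversarial noise, or of matching lower bounds.

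The contribution of this letter is to show that the ten parameters split into four groups with different optimal rates (Table~\ref{tab}). The upper bounds hold for a rigid body with distinct principal moments, in a known compact parameter set, with exactly known and sufficiently large inputs and a sufficiently small fixed $\delta$. They are attained together in one flight near hover, with no excitation hypothesis and no accelerometer (Theorem~\ref{thm:main}). The lower bounds hold for every feedback strategy with bounded inputs and angular velocity (Theorem~\ref{thm:low}). Flights that tumble attain the best exponent within a factor arbitrarily close to four when the horizon is known (Theorem~\ref{thm:fast}). A small disturbance moment of size $\eta$ adds only $O(\eta)$ to the error of the first group.

\begin{table}[h]
\centering
\caption{Worst-case error after a long undisturbed flight of length $T$}\label{tab}
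\begin{tabular}{lcc}
\toprule
Parameters & Number & Error\\
\midrule
Planar offset, traceless part of $J^{-1}$ & 7 & $e^{-\Theta(T)}$\\
Trace of $J^{-1}$ & 1 & $\Theta(\delta/T^3)$\\
Mass & 1 & $\Theta(\delta/T^2)$\\
Offset along the thrust axis & 1 & $\Theta(\delta)$\\
\bottomrule
\end{tabular}
\end{table}

A scalar example shows the idea. Let $\dot x=\operatorname{sgn}(t)x+u+\vartheta$, and suppose that a noisy feedback keeps $x$ bounded. Then $\int_{-L}^Le^{-|t|}(u+\vartheta)\dif t=O(e^{-L})$, so the recorded input determines $\vartheta$ to exponential accuracy. The stable phase forgets the state, and the unstable phase amplifies the parameter, as in feedback coding~\cite{sk}. A rigid body has no such stable phase, because Euler's equation preserves volume. However, reversing a generic spin changes the number of unstable directions from one to two, and we show that this suffices. Such a change is a known obstruction to shadowing~\cite{dawson}. We analyze it with the adjoint method of Palmer~\cite{palmer}, and our lower bound uses volume counting as in data-rate theorems~\cite{nair}.

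Section~\ref{sec:pf} gives the model, and Section~\ref{sec:design} gives the controller and the estimator. Section~\ref{sec:analysis} contains the theorems. An example and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:conc}. The reference trajectories are constructed in the appendices.

\section{Problem Formulation}\label{sec:pf}
\subsection{Kinematics and Dynamics}
We use the model of~\cite{thapa} with a full inertia matrix $J$ about the CoM and a full offset $r\in\R^3$. The axis $e_3$ points down, and $\widehat a\,v=a\times v$. The geometric center has position $x_o$ and velocity $v_o$. The CoM has position $x_m=x_o+Rr$ and velocity $v_m$. With $b=Re_3$,
\begin{align}
m\ddot x_m&=mge_3-fb,\qquad \dot R=R\widehat\Omega,\label{eq:trans}\\
J\dot\Omega+\Omega\times J\Omega&=M+f\,r\times e_3+w.\label{eq:rot}
\end{align}
The inputs satisfy $0\le f\le U$ and $\|M\|\le U$, and are known exactly. The unknown disturbance satisfies $\|w\|\le\eta$. The undisturbed model is the case $\eta=0$.

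\subsection{Parameters and Estimation Errors}
Write $J^{-1}=K+\kappa I$ with $\operatorname{tr}K=0$, and let $\Pi=J\Omega$. Then~\eqref{eq:rot} becomes
\begin{equation}\label{eq:Pi}
\dot\Pi=\Pi\times K\Pi+M+f\,r\times e_3+w .
\end{equation}
As is classical, $\kappa$ drops out. We therefore use the parameters
\begin{equation*}
\vartheta=(K,r_1,r_2)\in\R^7,\qquad \theta=(\vartheta,\kappa,m,r_3)\in\R^{10},
\end{equation*}
and write $\tilde\theta=\theta-\hat\theta$ for the estimation error. The derivatives of the right side of~\eqref{eq:Pi} in $\Pi$ and $\vartheta$ are
\begin{equation}\label{eq:AB}
\begin{aligned}
A(\Pi)\xi&=\xi\times K\Pi+\Pi\times K\xi,\\
B(\Pi,f)\Delta\vartheta&=\Pi\times\Delta K\,\Pi+f\,\Delta r\times e_3 .
\end{aligned}
\end{equation}
We denote by $\Phi$ the transition matrix of $\dot\xi=A(\Pi(t))\xi$.

\begin{assume}\label{as}
The parameter lies in a known compact set $\mathcal P\subset\R^{10}$, on which $m>0$ and the eigenvalues of $J$ satisfy $0<J_1<J_2<J_3$.
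\end{assume}

Given a bound $\omega$ on $\|\Omega\|$, define
\begin{equation}\label{eq:lam}
\lambda(\theta)=\omega\sqrt{\frac{(J_2-J_1)(J_3-J_2)}{J_1J_3}} .
\end{equation}

\subsection{Measurements}
Let $z=(x_o,v_o,R,\Omega)\in\R^{18}$ and $z_0=(0,0,I,0)$. The initial state is unknown, and the sensors report any signal $y$, subject to
\begin{equation*}
\|z(0)-z_0\|\le\delta,\qquad \|y(t)-z(t)\|\le\delta .
\end{equation*}
A \emph{strategy} chooses its future inputs deterministically from the past measurements, at finitely many instants in each bounded interval. It is \emph{$\omega$-safe} if $\|\Omega\|\le\omega$ for all admissible parameters, initial states, disturbances, and noise.

A \emph{candidate} at time $t$ is an admissible triple $(\theta',z'(0),w')$ whose trajectory under the recorded inputs stays within $\delta$ of $y$ on $[0,t]$. The true system is a candidate. Every candidate is a possible closed-loop run with the same measurements.

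\subsection{Control Objective}
We seek a safe strategy that keeps the vehicle in a bounded region, and an estimator that makes each component of $\tilde\theta$ as small as possible in the worst case. Below, $C$ and the constants in $O(\cdot)$ do not depend on time, $\delta$, $\eta$, or the small quantity $\sigma$ of Section~\ref{sec:track}.

\section{Control Design}\label{sec:design}
\subsection{Reference Trajectories}
Fix a nominal parameter $\theta^\circ\in\mathcal P$. In this subsection all quantities refer to $\theta^\circ$. A \emph{reference} is a solution of~\eqref{eq:trans}--\eqref{eq:rot} with $w=0$, piecewise smooth inputs, and $f$ bounded away from zero. Its time reverse is also a reference. Since $A$ is linear in $\Pi$, the matrix $\Phi$ depends on the attitude path but not on its speed, and retracing a path inverts $\Phi$. A \emph{loop} is a closed attitude path that starts and ends with $\Omega=0$.

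In a right-handed principal frame, let
\begin{equation}\label{eq:p}
p_i=\Pi_i\prod_{j\ne i}\big|J_i^{-1}-J_j^{-1}\big|^{1/2},\qquad i=1,2,3.
\end{equation}

\begin{lemma}\label{lem:euler}
(i) We have $\det\Phi=1$. If $\|J^{-1}\Pi\|\le\omega$ on an interval of length $\tau$, the singular values of $\Phi$ in the coordinates~\eqref{eq:p} lie in $[e^{-\lambda\tau},e^{\lambda\tau}]$.

(ii) If $p_1p_2p_3>0$, then $A$ has one positive eigenvalue and two with negative real part. For a spin at rate $s$ about the intermediate axis, its eigenvalues are $0$ and $\pm\lambda s/\omega$.

(iii) Every $H\in SL(3)$ is the transition matrix of a loop. As $H\to I$, the loop can be flown in any prescribed time with $\Omega\to0$ in $C^1$.
\end{lemma}

The proof is in Appendix~\ref{app:euler}.

\paragraph{Steady Spins}
For a unit vector $n$, a rate $s\ne0$, and $0<a<1$, set
\begin{equation}\label{eq:spin}
R=R_0e^{st\widehat n},\qquad f=\frac{mg}{\|q\|}(1+a\cos st).
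\end{equation}
Here $q=n_3n+\frac a2(e_3-n_3n)$, which satisfies $q^Te_3>0$, and $R_0$ is the shortest rotation taking $q/\|q\|$ to $e_3$. The mean of $(1+a\cos st)e^{st\widehat n}e_3$ is $q$, so the mean of $fb$ is $mge_3$. Hence~\eqref{eq:trans} has a periodic solution $x_m$ with mean $r$, and~\eqref{eq:spin} defines a periodic reference.

The spatial angular momentum $\ell=R\Pi$ has mean $\bar\ell=s(n^TJn)R_0n$. If $n\ne\pm e_3$, then $q$ is not parallel to $n$, and
\begin{equation}\label{eq:nondeg}
\bar\ell\times e_3\ne0,\qquad \dot b(t+\pi/|s|)=-\dot b(t)\ne0 .
\end{equation}
Both properties also hold for the time reverse.

\paragraph{Reversals}
A periodic reference $\cO$ has \emph{gap} $c>0$ if two Floquet exponents of $A$ along it have real part less than $-c$. The third is then positive. The time reverse $\cO^*$ has the opposite exponents. We enter and leave each of these orbits at one fixed base point.

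A \emph{reversal} is a reference that follows $\cO$ for $t\le0$ and $\cO^*$ for $t\ge t_1$, for some $t_1>0$. Let $E_-$ be the unstable line of $\cO$ at time $0$, and let $E_+$ be the stable line of $\cO^*$ at time $t_1$. The reversal is \emph{transversal} if $\Phi(t_1,0)E_-\ne E_+$.

For a transversal reversal, let $\psi$ solve $\dot\psi=-A^T\psi$, where $\psi(t_1)$ is a unit vector orthogonal to $\Phi(t_1,0)E_-$ and $E_+$. By Floquet theory, $\|\psi(t)\|\le Ce^{-c'|t|}$ on all of $\R$, for some $c'>c$. Define
\begin{equation}\label{eq:G}
G=\int_{-\infty}^{\infty}\psi^TB(\Pi,f)\dif t\in\R^{1\times7}.
\end{equation}
This row replaces the integrated regressor of concurrent learning, with $\psi$ in place of the rectangular window.

\begin{lemma}\label{lem:ref}
There exist a periodic reference $\cO$ with a gap $c$, references leading from $z_0$ to $\cO$ and from $\cO^*$ to $\cO$, and seven transversal reversals with linearly independent rows $G_1,\dots,G_7$. They can be chosen to satisfy either of the following.

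(a) Given $\varepsilon>0$, the quantities $\|x_m-r\|$, $\|v_m\|$, $\|b-e_3\|$, and $\|\Omega\|$ are at most $\varepsilon/2$ on all these references, and $\cO$ is a spin~\eqref{eq:spin} with $n\ne\pm e_3$.

(b) Given $\omega,\gamma>0$, we have $\sup\|\Omega\|<\omega$ on all these references, and $2c\ge\lambda(\theta^\circ)-\gamma/2$.
\end{lemma}

The proof is in Appendix~\ref{app:ref}.

\subsection{Tracking Controller}\label{sec:track}
Our flights concatenate pieces from a finite list: one period of $\cO$, one period of $\cO^*$, the two connecting arcs, and the seven reversal arcs.

The linearization along each piece is null controllable. Indeed, $M$ can produce any smooth attitude variation $R\widehat\zeta$, so we first bring $\zeta$ and $\dot\zeta$ to zero. A thrust variation $h$ and an attitude variation $\zeta$ change $fb$ by $hb+fR(\zeta\times e_3)$, which is arbitrary since $f>0$. A force variation supported in a later smooth subinterval then cancels the position and velocity errors.

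At the start of each piece, the controller computes the error in $(x_m,v_m,R,\Omega)$ from $y$ and $\theta^\circ$, in local coordinates. It adds to the reference input a correction, linear in this error, that brings the linearized error to zero at the end of the piece. Suppose that tracking starts at time $t_0$, and let $\sigma$ be an upper bound for
\begin{equation}\label{eq:sigma}
\|\theta-\theta^\circ\|+\delta+\eta+\|z(t_0)-z_0\| .
\end{equation}

\begin{lemma}\label{lem:track}
If $\sigma$ is small enough, the state and the inputs stay within $C\sigma$ of the reference for all $t\ge t_0$, for every concatenation.
\end{lemma}
\begin{IEEEproof}
Let $d_k$ be the size of the error at the start of piece $k$. Smooth dependence on the data gives $d_{k+1}\le C(d_k^2+\sigma)$ while $d_k$ is small, with one constant for the finite list. Since $d_0=O(\sigma)$, induction gives $d_k=O(\sigma)$. Within piece $k$, the deviations are $O(d_k+\sigma)$.
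\end{IEEEproof}

\subsection{Inertial Parameter Estimation}
\paragraph{Choice of the Nominal Parameter}
On a short interval $[0,t_0]$, apply piecewise constant inputs that step $f,M_1,M_2,M_3$ once each, at different times. When $w=0$, the jumps $[\,\cdot\,]$ at these times satisfy
\begin{equation*}
\begin{aligned}
{}[\dot\Omega]&=J^{-1}\big([M]+[f]\,r\times e_3\big),\\
R^T[\dot v_o]&=-[f]e_3/m-[\dot\Omega]\times r .
\end{aligned}
\end{equation*}
The moment steps determine $J$ and $r$, and the thrust step then determines $m$. Thus the exact signal $z$ on $[0,t_0]$ determines $\theta$. By compactness and continuous dependence, the diameter of the set of candidate parameters at time $t_0$ tends to zero uniformly as $\delta,\eta\to0$.

For each $\theta^\circ$, Lemma~\ref{lem:track} and the analysis below need only $\sigma\le\sigma_0(\theta^\circ)$ for some $\sigma_0(\theta^\circ)>0$. Cover $\mathcal P$ by finitely many balls with centers $\theta^\circ$ and radii $\sigma_0(\theta^\circ)/4$. At time $t_0$, select a ball that contains a candidate parameter. If first $t_0$ and then $\delta,\eta$ are small enough,~\eqref{eq:sigma} is at most $\sigma_0(\theta^\circ)$ for every candidate. We take $U$ larger than all inputs that the finitely many resulting controllers use.

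\paragraph{Schedule and Estimator}
After joining $\cO$, the vehicle flies epochs $k=1,2,\dots$. In epoch $k$, for each $j=1,\dots,7$, it flies $2^k$ periods of $\cO$, the $j$th reversal arc, $2^k$ periods of $\cO^*$, and the arc back to $\cO$. At the end of each epoch, $\hat\theta$ is set to the parameter of any candidate, and is then held. Initially $\hat\theta$ is any point of $\mathcal P$. This is a set-membership estimator~\cite{milanese}.

\section{Convergence Analysis}\label{sec:analysis}
Compare a candidate, marked by primes, with the true system. Let $\xi=\Pi'-\Pi$ and $\Delta\theta=\theta'-\theta$. The inputs are the same and~\eqref{eq:Pi} is quadratic, so
\begin{equation}\label{eq:xi}
\dot\xi=A\Big(\frac{\Pi+\Pi'}2\Big)\xi+B(\Pi',f)\Delta\vartheta+w'-w .
\end{equation}
Lemma~\ref{lem:track} applies to both trajectories. Hence the matrices in~\eqref{eq:xi} are within $C\sigma$ of their reference values $A^\circ(t),B^\circ(t)$, and $\|\xi\|\le1$.

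\begin{lemma}\label{lem:win}
Suppose that the vehicle tracks a transversal reversal with gap $c$ on $[-L,L]$, where $L>t_1$. If $\sigma$ is small enough, independently of $L$, then
\begin{align}
\|\xi(t)\|&\le Ce^{c|t|}\big(\|\Delta\vartheta\|+\eta+e^{-cL}\big),\label{eq:w1}\\
|G\Delta\vartheta|&\le C\sigma\|\Delta\vartheta\|+C\big(\eta+e^{-cL}\big).\label{eq:w2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Write~\eqref{eq:xi} as $\dot\xi=A^\circ\xi+h$, and let
\begin{equation*}
X=\sup_{|t|\le L}e^{-c|t|}\|\xi\|,\qquad Y=\sup_{|t|\le L}e^{-c|t|}\|h\|+e^{-cL}.
\end{equation*}
Let $P_-(t)$ for $t\le0$ and $P_+(t)$ for $t\ge t_1$ be the Floquet projections onto the transported lines $E_-$ and $E_+$. The complementary components contract at a rate $c'>c$, forward in time for $t\le0$ and backward in time for $t\ge t_1$. Variation of constants from $-L$ and from $L$ gives
\begin{equation*}
\|(I-P_\pm(t))\xi(t)\|\le CYe^{c|t|}
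\end{equation*}
on the respective intervals. So $\xi(0)$ is within $CY$ of $E_-$, and $\xi(t_1)=\Phi(t_1,0)\xi(0)+O(Y)$ is within $CY$ of $E_+$. Transversality forces $\|\xi\|\le CY$ on $[0,t_1]$.

Now integrate $P_-\xi$ backward from $0$ and $P_+\xi$ forward from $t_1$. Both contract in these directions, so $X\le CY$. On the other hand, $Y\le C\sigma X+C(\|\Delta\vartheta\|+\eta+e^{-cL})$. For small $\sigma$ this proves~\eqref{eq:w1}.

Next, $\frac{\dif}{\dif t}(\psi^T\xi)=\psi^Th$, so $\int_{-L}^L\psi^Th\dif t=O(e^{-cL})$. Moreover,
\begin{equation*}
\|h-B^\circ\Delta\vartheta\|\le C\sigma\big(Xe^{c|t|}+\|\Delta\vartheta\|\big)+2\eta,
\end{equation*}
and $\|\psi\|e^{c|t|}$ is integrable. The part of~\eqref{eq:G} with $|t|>L$ is $O(e^{-cL})$, and $\Delta\vartheta$ is bounded. Together with~\eqref{eq:w1}, this proves~\eqref{eq:w2}.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold, and let $\varepsilon>0$. There exist $U,C,c_0,\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $0\le\eta\le\delta_0$, the design of Section~\ref{sec:design} with the references of Lemma~\ref{lem:ref}(a) has the following properties in every admissible run. For all $t\ge0$,
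\begin{gather}
\|x_m-x_m(0)\|,\ \|v_m\|,\ \|b-e_3\|,\ \|\Omega\|\le\varepsilon,\label{eq:near}\\
\|\tilde\vartheta(t)\|\le C\big(e^{-c_0t}+\eta\big).\label{eq:exp}
\end{gather}
If $\eta=0$, then for all $t\ge C\log(1/\delta)$,
\begin{equation}\label{eq:poly}
|\tilde\kappa(t)|\le\frac{C\delta}{t^3},\qquad|\tilde m(t)|\le\frac{C\delta}{t^2},\qquad|\tilde r_3(t)|\le C\delta .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Lemmas~\ref{lem:ref}(a) and~\ref{lem:track} give~\eqref{eq:near}. Consider a candidate at the end of epoch $k$, and let $L$ be the duration of $2^k$ periods. The epochs grow geometrically, so $L\ge t/C$ at every time $t$ at which this estimate is held.

\emph{Planar offset and traceless inverse inertia:} Apply~\eqref{eq:w2} to the seven reversals. The matrix with rows $G_j$ is invertible. For small $\sigma$, the term $C\sigma\|\Delta\vartheta\|$ can therefore be absorbed, and
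\begin{equation}\label{eq:dth}
\|\Delta\vartheta\|\le C\big(\eta+e^{-cL}\big).
\end{equation}
This gives~\eqref{eq:exp}. Compactness of $\mathcal P$ covers the time before the first update.

\emph{Trace of the inverse inertia:} Let $\eta=0$. By the restriction on $t$, with $\delta_0\le1/2$, we may assume that $L$ is large and $e^{-cL/2}\le\delta/L^3$. Use the time variable of one reversal, and work on $[L/8,L/2]$, where the reference is $\cO^*$. By~\eqref{eq:w1} and~\eqref{eq:dth}, both $\xi$ and $\Delta\vartheta$ are $O(\delta/L^3)$ there. Thus $\Omega'-\Omega=\Delta\kappa\,\Pi+O(\delta/L^3)$, and $Q=R'R^T$ satisfies
\begin{equation}\label{eq:Q}
\dot Q=\Delta\kappa\,Q\,\widehat\ell+O(\delta/L^3),\qquad\|Q-I\|\le2\delta .
\end{equation}
Let $\mu=m/m'$, $N=\mu Q-I$, and $D=\delta+|\Delta m|+|\Delta r_3|$. Then $N=O(\delta+|\Delta m|)$ and $x_m-x_m'=O(D)$. By~\eqref{eq:trans},
\begin{equation}\label{eq:N}
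\ddot x_m-\ddot x_m'=N(ge_3-\ddot x_m).
\end{equation}

Let $\varphi\ge0$ be a fixed smooth bump, rescaled to have support in $[L/8,L/4]$ and integral one. Then $\int|\dot\varphi|=O(1/L)$ and $\int|\ddot\varphi|=O(1/L^2)$. Integrating by parts gives $\int\varphi(\ddot x_m-\ddot x_m')=O(D/L^2)$ and
\begin{equation*}
\int\varphi N\ddot x_m=\int\ddot\varphi Nx_m+\int\dot\varphi\dot Nx_m-\int\varphi\dot Nv_m .
\end{equation*}
Since $x_m$ and $v_m$ are bounded,~\eqref{eq:Q} and~\eqref{eq:N} imply
\begin{equation}\label{eq:bump}
\int\varphi\,(\mu Q-I)e_3\dif t=O\big(D/L^2+|\Delta\kappa|\big).
\end{equation}
The same holds with $\varphi$ shifted by $L/8$. Also, by~\eqref{eq:Q},
\begin{multline*}
\big(Q(t+L/8)-Q(t)\big)e_3\\
=\frac L8\Delta\kappa\big(\bar\ell\times e_3+O(\sigma+1/L)\big)+O(\delta/L^2).
\end{multline*}
Subtract the two versions of~\eqref{eq:bump} and use~\eqref{eq:nondeg}. For small $\sigma$ and large $L$, we get $L|\Delta\kappa|\le C(D/L^2+|\Delta\kappa|)$, and hence
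\begin{equation}\label{eq:dk}
|\Delta\kappa|\le CD/L^3 .
\end{equation}

\emph{Mass:} By~\eqref{eq:Q} and~\eqref{eq:dk}, $Q$ varies by $O(D/L^2)$ on the interval. Then~\eqref{eq:bump} gives $\mu Q(L/8)e_3=e_3+O(D/L^2)$. Since $Q$ is a rotation, taking norms yields
\begin{equation}\label{eq:dm}
|\Delta m|\le CD/L^2 .
\end{equation}

\emph{Offset along the thrust axis:} From $v_m=v_o+R(\Omega\times r)$, we have $v_m'-v_m=\Delta r_3\,\dot b+O(\delta)$. By~\eqref{eq:N}, the derivative of $v_m'-v_m$ is $O(\delta+|\Delta m|)$. Compare two instants half a period apart and use~\eqref{eq:nondeg}. This gives $|\Delta r_3|\le C(\delta+|\Delta m|)$.

It follows that $D\le C\delta+CD/L^2$, so $D\le C\delta$. Substitution in~\eqref{eq:dk} and~\eqref{eq:dm} proves~\eqref{eq:poly}.
\end{IEEEproof}

We next show that these orders cannot be improved, even by aggressive flights from a known initial state.

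\begin{theorem}\label{thm:low}
Let Assumption~\ref{as} hold, let $\theta^\circ$ be an interior point of $\mathcal P$, and fix $U,\omega>0$. There exist $C,c_1>0$ with the following property. Let $0<\delta\le1$ and $\eta=0$, and let $T$ be sufficiently large. For every $\omega$-safe strategy and every estimator, each of the inequalities
\begin{gather}
\|\tilde\vartheta(T)\|\ge\exp\big(-\lambda(\theta^\circ)T/7-C\sqrt T\big),\label{eq:low1}\\
|\tilde\kappa(T)|\ge\frac{c_1\delta}{T^3},\quad|\tilde m(T)|\ge\frac{c_1\delta}{T^2},\quad|\tilde r_3(T)|\ge c_1\delta\label{eq:low2}
\end{gather}
holds for some $\theta\in\mathcal P$ and some admissible noise, with $z(0)=z_0$. In~\eqref{eq:low1}, $\theta$ can be taken within $e^{-\sqrt T}$ of $\theta^\circ$.
\end{theorem}

\begin{IEEEproof}
Consider two trajectories from $z_0$ with the same inputs and bounded momenta. We have $\|\Omega'-\Omega\|\le C(\|\xi\|+\|\Delta\vartheta\|+|\Delta\kappa|)$ and $\frac{\dif}{\dif t}(R'R^T)=R'(\widehat\Omega'-\widehat\Omega)R^T$. Integrating once for the attitude and twice more for the position gives, on $[0,T]$ with $T\ge1$,
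\begin{multline}\label{eq:cmp}
\|z'-z\|\le CT^3\big(\sup\|\xi\|+\|\Delta\vartheta\|+|\Delta\kappa|\big)\\
+CT^2|\Delta m|+C|\Delta r_3| ,
\end{multline}
where the supremum is over the past.

\emph{The three scalar parameters:} Run the strategy on $\theta^\circ$ without noise. A change in $\kappa$, $m$, or $r_3$ leaves~\eqref{eq:Pi} unchanged, so $\xi=0$. For small $c_1$,~\eqref{eq:cmp} shows that changing one of them by $2c_1\delta/T^3$, $2c_1\delta/T^2$, or $2c_1\delta$, respectively, gives another candidate. The estimate is the same for both candidates, which proves~\eqref{eq:low2}.

\emph{The seven remaining parameters:} Divide $[0,T]$ into $n=\lceil\sqrt T\rceil$ blocks of length $\tau\le\sqrt T$. Let $\nu=e^{-C_1\sqrt T}$ with $C_1\ge1$ large. Fix $\kappa,m,r_3$ at their nominal values, and let $S_0\subset\R^7$ be the ball of radius $\nu^2$ about $\vartheta^\circ$. We measure momenta in the coordinates~\eqref{eq:p} of $\theta^\circ$, and write $\lambda=\lambda(\theta^\circ)$.

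We construct $y$ together with nested measurable sets $S_k$. At time $k\tau$, all members of $S_k$ will be candidates, and their momenta will lie in one ball of radius $\nu$. This holds for $k=0$.

During the next block, let $y$ be the exact output of one member of $S_k$, with momentum $\Pi$. By safety, $\|(J^\circ)^{-1}\Pi\|\le\omega+C\nu^2$. For any other member, as long as $\|\xi\|\le1$,
\begin{equation*}
\dot\xi=A(\Pi)\xi+O\big(\|\xi\|^2+\nu^2\big),
\end{equation*}
where $A$ is evaluated with $K^\circ$. Gronwall's inequality gives $\|\xi\|\le C\nu e^{C\tau}$ on the block, and
\begin{equation*}
\xi((k+1)\tau)=\Phi\,\xi(k\tau)+O(\nu^2e^{C\tau}).
\end{equation*}
For $C_1$ and $T$ large, the remainder is at most $\nu$. The two members also belonged to every earlier $S_j$, so their momenta have always been within $C\nu e^{C\tau}$ of each other. For $C_1$ and $T$ large,~\eqref{eq:cmp} is then at most $\delta$, and all of $S_k$ remains compatible with $y$.

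By Lemma~\ref{lem:euler}(i), the singular values $s_1\ge s_2\ge s_3$ of $\Phi$ have product one and lie in $[e^{-\lambda\tau}/2,2e^{\lambda\tau}]$. The product $\prod_i\max(1,s_i)$ equals $s_1$ or $1/s_3$, so it is at most $2e^{\lambda\tau}$. The momenta at the end of the block are therefore covered by $Ce^{\lambda\tau}$ balls of radius $\nu$. Among the preimages of these balls in $S_k$, let $S_{k+1}$ have the largest volume. After $n$ blocks,
\begin{equation*}
\operatorname{vol}S_n\ge C^{-1}\nu^{14}\big(Ce^{\lambda\tau}\big)^{-n}\ge e^{-\lambda T-C\sqrt T}.
\end{equation*}
All members of $S_n$ produce the same estimate. Since $S_n\subset\R^7$, one of them is at distance at least $C^{-1}(\operatorname{vol}S_n)^{1/7}$ from it. This proves~\eqref{eq:low1}.
\end{IEEEproof}

The quantity~\eqref{eq:lam} also governs the achievable exponent.

\begin{theorem}\label{thm:fast}
Let Assumption~\ref{as} hold, and let $\omega,\gamma>0$. There exist $U,C,\delta_0>0$ such that, for $\delta,\eta\le\delta_0$ and every horizon $T$, some $\omega$-safe strategy and estimator achieve $\|x_m\|\le C$ and
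\begin{equation*}
\|\tilde\vartheta(T)\|\le C\big(e^{-(\lambda(\theta)-\gamma)T/28}+\eta\big)
\end{equation*}
in every admissible run.
\end{theorem}
\begin{IEEEproof}
Use the references of Lemma~\ref{lem:ref}(b), and fly a single epoch in which each of the 14 periodic phases lasts $L=T/14-O(1)$. Lemma~\ref{lem:track} gives safety and boundedness. The derivation of~\eqref{eq:dth} is unchanged. For small $\sigma$, continuity of $\lambda$ gives $2c\ge\lambda(\theta)-\gamma$, and the bound follows. Short horizons are covered by compactness of $\mathcal P$.
\end{IEEEproof}

\begin{remark}
The term $\eta$ in~\eqref{eq:exp} is necessary. A change $\Delta r$ of the planar offset is canceled in~\eqref{eq:Pi} by $w'=-f\Delta r\times e_3$, and it then changes $z$ by only $O(\|\Delta r\|)$. Every safe strategy therefore has a worst-case error of order at least $\min(\eta,\delta)$ near an interior point of $\mathcal P$. When $\eta\le\delta$, the limiting accuracy of $\vartheta$ is set by the disturbance and does not depend, in order, on the quality of the sensors.
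\end{remark}

\begin{remark}
Distinct principal moments are also necessary for a uniform exponential rate. If $J^\circ$ has a repeated eigenvalue, the axial component of a solution of $\dot\xi=A\xi$ is constant. The other two components rotate under a bounded forcing, so $\|\Phi\|\le C(1+\tau)$. The proof of Theorem~\ref{thm:low} then gives the lower bound $\exp(-C\sqrt T\log T)$ on any parameter set that contains a neighborhood of $\theta^\circ$.
\end{remark}

\section{Numerical Example}\label{sec:ex}
We evaluate the bounds for the vehicle of~\cite{thapa}, whose principal moments are $0.1015$, $0.1181$, and $0.2158$~kg\,m$^2$. By~\eqref{eq:lam}, $\lambda\approx0.272\,\omega$. Suppose that the vehicle may turn once per second, so that $\lambda\approx1.71$~s$^{-1}$. Asymptotically, each further decimal digit of $\vartheta$ costs at least $7\ln10/\lambda\approx9.4$~s in the worst case near this vehicle. For small enough $\delta$ and no disturbance, about $28\ln10/\lambda\approx38$~s per digit suffices. Each further digit of the mass multiplies the flight time by $\sqrt{10}$. Thus the mass, which is learned first with exact sensors~\cite{thapa}, is the slowest of the nine learnable parameters under persistent noise.

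\section{Conclusion}\label{sec:conc}
In this letter, we showed that an undisturbed rigid quadrotor with distinct principal moments and known inputs can learn nine of its ten inertial parameters exactly under small persistent sensor noise, and that it cannot learn the tenth exactly. We found the optimal order of the error in each group. The factor of four between the exponents of Theorems~\ref{thm:low} and~\ref{thm:fast} remains open. Our constants $\delta_0$ and $U$ are not explicit, the exponent near hover may be small, and we have not bounded the cost of computing a candidate. Recursive implementations, aerodynamic effects, and learning along a prescribed mission are natural next steps.

\appendices
\section{Proof of Lemma~\ref{lem:euler}}\label{app:euler}
In the coordinates~\eqref{eq:p}, the vector field $\Pi\times K\Pi$ becomes $(-p_2p_3,\ p_1p_3,\ -p_1p_2)$. Hence
\begin{equation*}
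A=\begin{bmatrix}0&-p_3&-p_2\\ p_3&0&p_1\\ -p_2&-p_1&0\end{bmatrix},\qquad |p_2|=\frac\lambda\omega|\Omega_2| ,
\end{equation*}
where $\Omega_2$ is the component along the intermediate axis. The trace is zero, and the symmetric part has eigenvalues $0,\pm p_2$. This gives (i), and the second claim of (ii).

We have $\det A=2p_1p_2p_3$. If this is positive, $A$ has a positive eigenvalue. The other two have negative sum and positive product, which completes (ii).

For (iii), the pair $(R^T,\Phi)$ obeys a driftless right-invariant system on the connected group $SO(3)\times SL(3)$, with generators $(-\widehat\Omega,A(J\Omega))$. The coefficients of $p_1$ and $p_3$ in $A$ generate $\mathfrak{so}(3)$. The coefficient of $p_2$ is a nonzero traceless symmetric matrix, and such matrices form an irreducible $\mathfrak{so}(3)$-module. So the generated Lie algebra projects onto $\mathfrak{sl}(3)$, and it clearly projects onto the first factor. The two factors are simple and not isomorphic, so it is their full direct sum.

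We use the Chow--Rashevskii theorem in the form given by its standard proof~\cite[Ch.~3]{abb}. For bracket-generating fields on a connected $d$-dimensional manifold, any two points are joined by finitely many arcs of their flows. Moreover, for each $\epsilon>0$, the points reached by at most $2d$ arcs, with flow times in $(-\epsilon,\epsilon)$, form a neighborhood of the initial point. Flying each arc as a smooth rest-to-rest rotation about a principal axis proves (iii).

\section{Proof of Lemma~\ref{lem:ref}}\label{app:ref}
A \emph{pause} is an interval on which $\Omega=0$. In each case we first build a reversal with four disjoint pauses $I_0,\dots,I_3\subset[0,t_1]$, whose thrust directions $b_1,b_2,b_3$ on $I_1,I_2,I_3$ are linearly independent. We then perturb it.

\emph{Case (a).} Take $|s|=\varepsilon/4$. As $n\to e_3$ and $a\to0$, the spin~\eqref{eq:spin} converges with all derivatives to a pure yaw at hover. Choose $a$ small and $n\ne e_3$ close to $e_3$ with $p_1p_2p_3\ne0$. Choose the sign of $s$ to make this product positive. By Lemma~\ref{lem:euler}(ii), the resulting orbit $\cO$ has a gap.

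Near hover, any smooth position $x_m$ and heading $\phi$ define a reference by flatness~\cite{mellinger}. Explicitly, $fb=m(ge_3-\ddot x_m)$ and $R=R_be^{\phi\widehat e_3}$, where $R_b$ is the shortest rotation from $e_3$ to $b$. Multiply $x_m-r$ and $\dot\phi$ by a fixed smooth cutoff, and add a slow yaw turn at hover. This joins $\cO$ and $z_0$ in both directions, and time reversal does the same for $\cO^*$.

Now pass from $\cO$ to $\cO^*$ through $z_0$. At $z_0$, insert two intervals of hover and a small closed displacement with $\phi=0$. Let its acceleration be a nonzero constant along $e_1$ on one interval, and along $e_2$ on another. This supplies the four pauses. If $a$, $\|n-e_3\|$, and the displacement are small enough, the quantities in (a) are at most $\varepsilon/3$.

\emph{Case (b).} We first show how to meet any end conditions on $x_m$ and $v_m$. Suppose that an attitude path has, for each $i=1,2,3$, pauses with $b=e_i,-e_i,e_i$ in this order. The vectors $(\int fb\dif t,\int tfb\dif t)$ with smooth $f>0$ form a convex cone in $\R^6$. If the cone were proper, some $(\alpha,\beta)\ne0$ would satisfy $(\alpha+\beta t)^Tb(t)\ge0$ throughout. Each affine function $\alpha_i+\beta_it$ would be nonnegative, nonpositive, and nonnegative on three successive intervals, so it would vanish. Hence the cone is $\R^6$, and a positive thrust meets the end conditions.

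Such pauses can be added to any path with a rest point, without changing $\Phi$, by slow excursions that are then retraced. In particular, any two states with $\|\Omega\|<\omega$ are joined by a reference with $\|\Omega\|<\omega$ and with the four required pauses. By inserting a slow loop from Lemma~\ref{lem:euler}(iii), we can also prescribe its transition matrix in $SL(3)$.

Take the spin~\eqref{eq:spin} about the intermediate axis with $0<s<\omega$. Let $u_+,u_0,u_-$ be eigenvectors of $A$ for $\lambda',0,-\lambda'$, where $\lambda'=\lambda s/\omega$. Join one state of this spin to itself by an arc whose transition matrix is
\begin{equation*}
u_+\mapsto u_+,\qquad u_0\mapsto u_-,\qquad u_-\mapsto-u_0 .
\end{equation*}
Let $\cO$ consist of whole periods of the spin, of total duration $P$, followed by this arc. Its Floquet multipliers are $e^{\lambda'P}$ and $\pm\mathrm ie^{-\lambda'P/2}$. The arc does not depend on $P$. For $P$ large and $s$ close to $\omega$, the orbit therefore has a gap arbitrarily close to $\lambda/2$. The preceding paragraph supplies the connecting arcs and the reversal.

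\emph{Thrust corrections.} If $(\alpha+\beta t)^Tb$ vanishes on $I_1\cup I_2\cup I_3$, then $\alpha=\beta=0$. So the map $h\mapsto(\int hb\dif t,\int thb\dif t)$, on piecewise smooth functions supported in these pauses, is onto $\R^6$. Consequently, if we insert a small loop in $I_0$, a small change of $f$ restores the final values of $x_m$ and $v_m$. We always define $M$ by~\eqref{eq:rot}, so that a change of $f$ affects neither $\Pi$ nor $\Phi$.

\emph{Transversality.} Some matrices in $SL(3)$ arbitrarily close to $I$ move any given line. By Lemma~\ref{lem:euler}(iii), a small loop in the first half of $I_0$ makes the reversal transversal. Rename the second half $I_0$, and let $b_0$ and $\psi_0\ne0$ be the constant values of $b$ and $\psi$ there.

\emph{Independence.} Consider all reversals, within a prescribed small distance of this one, obtained by inserting a retraced excursion in $I_0$ and changing $f$ on $[0,t_1]$. They are transversal, and they share the same $\psi$ outside $I_0$. It suffices to show that their rows span $\R^7$. Suppose that $G\Delta\vartheta=0$ for all of them, and put $u=\Delta r\times e_3$.

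For any one of these reversals, we may add to $f$ any small $h$ with $\int hb\dif t=\int thb\dif t=0$. This changes $G\Delta\vartheta$ by $\int h\,\psi^Tu\dif t$, which must vanish. Hence there are $\alpha,\beta\in\R^3$ with
\begin{equation*}
\psi(t)^Tu=(\alpha+\beta t)^Tb(t),\qquad0\le t\le t_1 .
\end{equation*}
On $I_1,I_2,I_3$, both $\psi$ and $b$ are constant. So $\beta=0$, and $\alpha$ is the same for all the reversals. Let the outward leg of the excursion be a loop with transition matrix $H$. At its end, $b=b_0$ and $\psi=H^{-T}\psi_0$. By Lemma~\ref{lem:euler}(iii), these values of $\psi$ fill a neighborhood of $\psi_0$. Since $\psi^Tu=\alpha^Tb_0$ for all of them, $u=0$. Thus $\Delta r_1=\Delta r_2=0$.

Now $G\Delta\vartheta=\int\psi^T(\Pi\times\Delta K\,\Pi)\dif t$. The integrand outside $I_0$ does not depend on the excursion, so each excursion contributes zero. The integrand is even in $\Pi$, so the two legs contribute equally, and each contributes zero. Extend the outward loop by a rotation $\Pi=\epsilon\chi(t)v$, where $\chi$ is a fixed nonzero smooth bump and $v\in\R^3$. Subtract the case $\epsilon=0$, divide by $\epsilon^2$, and let $\epsilon\to0$. We obtain
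\begin{equation*}
(H^{-T}\psi_0)^T(v\times\Delta Kv)=0
\end{equation*}
for all $H$ near $I$. Hence $v\times\Delta Kv=0$ for all $v$, and $\Delta K$ is a multiple of the identity. It is traceless, so it is zero. Therefore $\Delta\vartheta=0$, which proves the lemma.

\end{document}
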